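# Gradient Descent on the Fischer–Burmeister Merit Function Can Have No Norm Accumulation Point for a Monotone Linear Infinite-Dimensional SOCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the second-order cone complementarity problem (SOCP) in a Hilbert space, bounded level sets of a merit function give only weak accumulation points. We ask whether the gradient method has norm accumulation points, and show that the answer depends on the merit function. Consider a strictly feasible monotone linear problem, a Luo–Tseng merit function with a quadratic penalty on the gap, and bounded nonsummable steps giving sufficient decrease. The iterates converge in norm if the merit function is built from the distance to the cone. They are relatively compact if it is built from the positive part of the Fischer–Burmeister function. For the Fischer–Burmeister function itself, we construct such a problem with a compact skew-adjoint operator and a unique solution on which the method fails: from a suitable starting point, and for all sufficiently small nonsummable steps, the merit values tend to zero while the distance to the solution tends to one.

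**Keywords** Fischer–Burmeister function; Gradient method; Hilbert space; Merit function; Norm convergence; Second-order cone.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space with a fixed unit vector $e$. We write $x\in\mathcal H$ as $x=x'+\lambda e$ with $x'\perp e$, and consider the self-dual cone $\mathbb K=\{x'+\lambda e:\lambda\ge\|x'\|\}$. Given $F,G:\mathcal H\to\mathcal H$, the second-order cone complementarity problem (SOCP) asks for $\zeta$ such that
$$F(\zeta)\in\mathbb K,\qquad G(\zeta)\in\mathbb K,\qquad g(\zeta):=\langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$
It is *strictly feasible* if $F(\zeta),G(\zeta)\in\operatorname{int}\mathbb K$ for some $\zeta$.

Luo and Tseng [12] introduced merit functions of the form
$$f(\zeta)=\psi_0(g(\zeta))+\psi(F(\zeta),G(\zeta)). \tag{2}$$
They were carried over to semidefinite problems in [16], to finite-dimensional SOCPs in [8], and to (1) by Sun and Chen [15]. Related work in Hilbert space includes [10, 13]. The three choices of $\psi$ treated in [15] are
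$$\psi_1=\tfrac12\|(-x)_+\|^2+\tfrac12\|(-y)_+\|^2,\qquad \psi_2=\tfrac12\|\phi(x,y)_+\|^2,\qquad \psi_{\rm FB}=\tfrac12\|\phi(x,y)\|^2 .$$
Here $(\cdot)_+$ is the projection onto $\mathbb K$, and $\phi(x,y)=(x^2+y^2)^{1/2}-x-y$ is the Fischer–Burmeister (FB) function.

We call $\psi_0$ *admissible* if it is convex, vanishes on $(-\infty,0]$, is positive and $C^2$ on $(0,\infty)$, and has a locally Lipschitz derivative. Examples are $t_+^p/p$ with $p\ge2$. Taking $\psi=\psi_{\rm FB}$ gives the merit function of Yamashita and Fukushima [17].

Sun and Chen prove that the level sets of $f$ are bounded under joint monotonicity, strict feasibility and a growth condition. They infer that descent methods have accumulation points. This inference is valid in the weak topology, but the level sets need not be norm compact. We therefore ask: *for which of the three choices of $\psi$ must the gradient method have a norm accumulation point?* We study this under the following assumption.

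**(A)** $F$ and $G$ are continuous and affine, their linear parts $A$ and $B$ satisfy $\langle Ad,Bd\rangle\ge0$ for all $d$, and $\|F(\zeta)\|+\|G(\zeta)\|\to\infty$ as $\|\zeta\|\to\infty$.

To our knowledge, existing results do not decide the question. The error bounds in [15] need strong monotonicity. Norm convergence is known for gradient flows of even convex functions [6], for certain projection methods [5], and for affinely constrained quadratic problems [2]. The functions (2) generally have none of these structures. Failure of norm convergence goes back to Baillon [1] and Hundal [11]; see also [3] and the recent work [4]. Those examples use convex functions or sets designed for the purpose. In (2), the cone and the formula are prescribed, and only the affine data can be chosen.

Our answer has three parts, all for the step rule of Definition 2.1.

- For $\psi_1$ and any admissible $\psi_0$, the iterates converge in norm whenever (A) holds and a solution exists (Proposition 3.1).
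- For $\psi_2$ and $\psi_0(t)=t_+^2/2$, bounded minimizing sequences of iterates are relatively compact under (A). For strictly feasible monotone linear problems, the iterates are automatically bounded and minimizing (Proposition 3.2).
- For $\psi_{\rm FB}$, with any admissible $\psi_0$ or with $\psi_0\equiv0$, there is a strictly feasible monotone linear problem with a unique solution whose iterates, from a suitable starting point and with small steps, have no norm accumulation point (Proposition 4.1).

The failure has a nonconvex cause. The function $\psi_{\rm FB}$ has a narrow valley along the boundary of $\mathbb K$. In infinite dimensions the iterates can follow it forever, although the solution lies in the interior.

Throughout, $\to$ and $\rightharpoonup$ denote norm and weak convergence, and derivatives of real functions are identified with gradients. The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. The function $\psi_0$ is admissible unless stated otherwise.

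## 2. PRELIMINARIES

This section collects the known facts that we need and proves two lemmas on sequences. For $x=x'+\lambda e$ and $y=y'+\mu e$, the Jordan product is
$$L_xy=x\bullet y=\mu x'+\lambda y'+\langle x,y\rangle e .$$
Each $L_x$ is self-adjoint, and $x^2=x\bullet x\in\mathbb K$. The spectral decomposition is $x=x_1c_1+x_2c_2$, where $x_{1,2}=\lambda\mp\|x'\|$, $c_{1,2}=\frac12(e\mp n)$, and $n\perp e$ is a unit vector with $x'=\|x'\|n$.

We always write $z=(x^2+y^2)^{1/2}$ and $\tau=\langle z,e\rangle$. For $(x,y)\ne(0,0)$, the equation $z^2=x^2+y^2$ gives
$$z=\tau^{-1}(\lambda x'+\mu y')+\tau e,\qquad \|z\|^2=\|x\|^2+\|y\|^2. \tag{3}$$

**Property 2.1** ([15, Sections 2–3 and Proposition 4.3]).

(a) *We have $z-x\in\mathbb K$ and $\psi_1\le2\psi_2$. Moreover, $\phi(x,y)=0$ exactly when $x,y\in\mathbb K$ and $\langle x,y\rangle=0$.*

(b) *Each $\psi\in\{\psi_1,\psi_2,\psi_{\rm FB}\}$ is symmetric in $x,y$, is Fréchet differentiable, and satisfies $\langle x,D_x\psi\rangle+\langle y,D_y\psi\rangle=2\psi$. Also, $D_x\psi_1=-(-x)_+$.*

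(c) *If $z\in\operatorname{int}\mathbb K$, then*
$$D_x\psi_2=-(z-x)\bullet L_z^{-1}\phi_+,\qquad \langle D_x\psi_2,D_y\psi_2\rangle\ge\tfrac12\|\phi\bullet L_z^{-1}\phi_+\|^2 .$$

(d) *If $0\neq z\notin\operatorname{int}\mathbb K$, then $\tau^2=\lambda^2+\mu^2$, $(x,y,z)=(\lambda k,\mu k,\tau k)$ for some $k\in\mathbb K$, and $D_x\psi_2=-(1-\lambda/\tau)\phi_+$.*

(e) *Under (A) and strict feasibility, $f$ has bounded level sets for all three choices of $\psi$.*

**Property 2.2** ([14, 9]). *The maps $\phi$ and $\nabla\psi_{\rm FB}$ are globally Lipschitz continuous.*

Property 2.2 is stated in finite dimensions in those papers. This suffices, because two pairs $(x,y)$ and $e$ span a subalgebra of dimension at most five, which contains the corresponding values of $\phi$, $D_x\psi_{\rm FB}$ and $D_y\psi_{\rm FB}$.

**Definition 2.1.** A sequence $\zeta_{n+1}=\zeta_n-\gamma_n\nabla f(\zeta_n)$ is a *gradient sequence* if the steps $\gamma_n>0$ are bounded, $\sum\gamma_n=\infty$, and for some $\sigma>0$,
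$$f(\zeta_{n+1})\le f(\zeta_n)-\sigma\gamma_n\|\nabla f(\zeta_n)\|^2\quad\text{for all }n. \tag{4}$$

We write $f_n,\nabla f_n,g_n,x_n,y_n$ for the values of $f,\nabla f,g,F,G$ at $\zeta_n$. Under (A), the function $g$ is convex and
$$\|Ad\|+\|Bd\|\ge c\|d\|\quad\text{for all }d. \tag{5}$$

**Lemma 2.1.** *Assume (A), and let $\psi\in\{\psi_1,\psi_2\}$. Suppose that $\zeta_n\rightharpoonup\bar\zeta$ and $f_n\to0$. Put $\bar x=F(\bar\zeta)$ and $\bar y=G(\bar\zeta)$.*

(a) *The point $\bar\zeta$ solves (1).*

(b) *If neither $\bar x$ nor $\bar y$ lies in $\operatorname{int}\mathbb K$, then $\zeta_n\to\bar\zeta$.*

(c) *If $\bar x\in\operatorname{int}\mathbb K$, then $\bar y=0$, and $\|G(\zeta)\|\le C\big(g(\zeta)_++\|(-G(\zeta))_+\|\big)$ for all $\zeta$.*

*Proof.* (a) The function $g_++\psi_1(F,G)$ is convex and continuous, and tends to zero along $\zeta_n$. Hence it vanishes at $\bar\zeta$.

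(b) Since $\operatorname{dist}(x_n,\mathbb K)\to0$, we have $\limsup\|x_n'\|\le\langle\bar x,e\rangle=\|\bar x'\|$. Thus $x_n\to\bar x$. Likewise $y_n\to\bar y$, and (5) applies.

(c) Complementarity forces $\bar y=0$. For $y=G(\zeta)$, monotonicity then gives $g(\zeta)\ge\langle\bar x,y\rangle\ge c\|y_+\|-\|\bar x\|\|(-y)_+\|$. ∎

Part (a) of the next lemma is the standard quasi-Fejér argument [7]. Part (b) adapts Bruck's idea [6] of testing the dynamics against the reflection of a later point.

**Lemma 2.2.** *Let $\{\zeta_n\}$ be a gradient sequence and let $\bar\zeta\in\mathcal H$. Put $d_n=\zeta_n-\bar\zeta$ and $\Delta_n=\langle\nabla f_n,d_n\rangle$. Suppose that $\Delta_n\ge0$ for $n\ge n_0$.*

(a) *The sequence $\|d_n\|$ converges, and $\sum\gamma_n\Delta_n<\infty$.*

(b) *Suppose that, along an infinite set of indices $N$, we have $d_N\rightharpoonup0$ and there are $\tilde d_N$ with $\tilde d_N-d_N\to0$ and*
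$$-\langle\nabla f_n,\tilde d_N\rangle\le C\Delta_n\qquad(n_0\le n<N). \tag{6}$$
*Then $\zeta_n\to\bar\zeta$.*

*Proof.* We have $\|d_{n+1}\|^2=\|d_n\|^2-2\gamma_n\Delta_n+\gamma_n^2\|\nabla f_n\|^2$, and the last terms are summable by (4). This proves (a). For $n_0\le j<N$, (6) gives
$$\langle d_N-d_j,\tilde d_N\rangle\le C\sum_{n\ge j}\gamma_n\Delta_n .$$
As $N\to\infty$, the left side tends to $\lim\|d_n\|^2$. Letting $j\to\infty$ proves (b). ∎

## 3. TWO MERIT FUNCTIONS WITH ACCUMULATION POINTS

By Lemma 2.1, only solutions with an interior component can cause a loss of compactness. We show that this does not happen for $\psi_1$ and $\psi_2$. We first prove an inequality that lets us dispense with strict feasibility for $\psi_1$.

**Lemma 3.1.** *Let $0\ne k\in\mathbb K$, and let $y,\tilde y\perp k$ with $\|\tilde y\|\le\|y\|$. Put $v=(-y)_+$ and $\tilde v=(-\tilde y)_+$. Then*
$$\langle v,\tilde y\rangle\le12\|v\|^2+6\|v\|\|\tilde v\| .$$

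*Proof.* A subscript $0$ denotes the $e$-component, and we take $k_0=1$. For $p,q\in\mathbb K$ with $p_0=q_0=1$,
$$2\langle p,q\rangle=\|p'+q'\|^2+(1-\|p'\|^2)+(1-\|q'\|^2).$$
For four such vectors, the identity $p'+s'=(p'+q')-(q'+r')+(r'+s')$ therefore yields
$$\langle p,s\rangle\le3\big(\langle p,q\rangle+\langle q,r\rangle+\langle r,s\rangle\big). \tag{7}$$

Put $w=y_+$ and $\tilde w=\tilde y_+$. The claim is clear if $v=0$ or $\tilde w=0$. It is also clear if $\|w\|\le\|v\|$, since then $\|\tilde y\|\le\sqrt2\|v\|$.

Otherwise $\tilde w_0\le\|y\|\le2w_0$. We have $\langle v,w\rangle=0$, $\langle w,k\rangle=\langle v,k\rangle\le2v_0$, and similarly $\langle k,\tilde w\rangle\le2\tilde v_0$. Applying (7) to the normalizations of $v,w,k,\tilde w$ gives
$$\langle v,\tilde y\rangle\le\langle v,\tilde w\rangle\le3v_0\tilde w_0\Big(\frac{2v_0}{w_0}+\frac{2\tilde v_0}{\tilde w_0}\Big)\le12v_0^2+6v_0\tilde v_0 .\qquad∎$$

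**Proposition 3.1.** *Assume that (A) holds and (1) has a solution. Let $\psi=\psi_1$, with $\psi_0$ admissible. Then every gradient sequence converges in norm to a solution.*

*Proof.* The function $f$ is convex, so $\Delta_n\ge f_n$ for every solution $\bar\zeta$. By Lemma 2.2(a), $f_n\to0$ and the distance from $\zeta_n$ to each solution converges. Lemma 2.1(a) and Opial's lemma show that $\zeta_n$ converges weakly to a solution $\bar\zeta$. By Lemma 2.1(b) and symmetry, we may assume that $\bar x\in\operatorname{int}\mathbb K$. Then $y_n=Bd_n\to0$ by Lemma 2.1(c).

Put $u_n=(-x_n)_+$, $v_n=(-y_n)_+$ and $\alpha_n=\psi_0'(g_n)$. Then
$$\nabla f_n=\alpha_n\nabla g(\zeta_n)-A^*u_n-B^*v_n,\qquad \Delta_n\ge\alpha_ng_n+c\|u_n\|+\|v_n\|^2 .$$
Since $y_n\to0$, there are $n_0$ and infinitely many $N$ with $\|y_N\|\le\|y_n\|$ for $n_0\le n\le N$. We verify (6) for these $N$.

*Case 1.* The range of $B$ meets $\operatorname{int}\mathbb K$. Choose $p$ such that the closed unit ball around $Bp$ lies in $\mathbb K$, and set $\tilde d_N=d_N-\|y_N\|p$. Then $B\tilde d_N\in-\mathbb K$, so $\langle v_n,B\tilde d_N\rangle\le0$.

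*Case 2.* The range of $B$ misses $\operatorname{int}\mathbb K$. By separation, it is orthogonal to some nonzero $k\in\mathbb K$. Set $\tilde d_N=d_N$. Since $\|v_n\|^2,\|v_N\|^2\le2f_n$, Lemma 3.1 gives $\langle v_n,B\tilde d_N\rangle\le36f_n\le36\Delta_n$.

In both cases $\tilde d_N$ is bounded and $\|B\tilde d_N\|\le C\|y_n\|$. Hence $|\langle u_n,A\tilde d_N\rangle|\le C\Delta_n$. Lemma 2.1(c) and $\alpha_n^2\le C\alpha_ng_n$ also give
$$\alpha_n|\langle\nabla g(\zeta_n),\tilde d_N\rangle|\le C\alpha_n\|y_n\|\le C(\alpha_ng_n+\|v_n\|^2)\le C\Delta_n .$$
Thus (6) holds, and Lemma 2.2(b) completes the proof. ∎

For $\psi_2$, the following estimates take the place of convexity.

**Lemma 3.2.** *Let $\bar x\in\operatorname{int}\mathbb K$. There are $c,C$ such that, for all $(x,y)\ne(0,0)$,*

(a) $\ -\langle D_x\psi_2,\bar x\rangle\ge c\|D_x\psi_2\|-C(\|y\|^2+\|\phi\|^2)\,\|\phi_+\|/\|z\|^2$;

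(b) $\ \langle D_x\psi_2,D_y\psi_2\rangle\ge\|\phi_+\|^4/(4\|z\|^2)$.

*Proof.* *Case 1:* $z\notin\operatorname{int}\mathbb K$. By Property 2.1(d), $-D_x\psi_2\in\mathbb K$, which gives (a). Since $2(\tau-\lambda)(\tau-\mu)=(\tau-\lambda-\mu)^2$, the left side of (b) equals $\|\phi\|^2\|\phi_+\|^2/(2\|z\|^2)$, which gives (b).

*Case 2:* $z=z_1c_1+z_2c_2$ with $0<z_1\le z_2$. Decompose vectors as $q=q_1c_1+q_2c_2+q_\perp$, with $q_\perp\perp c_1,c_2$. The operator $L_z$ multiplies these components by $z_1$, $z_2$ and $(z_1+z_2)/2$. For $q\in\mathbb K$ we have $q_1,q_2\ge0$ and $\|q_\perp\|^2\le q_1q_2$.

Take $p=\phi_+$ and $q=\frac12\big(y^2+(z-x)^2\big)$. Both lie in $\mathbb K$, and $z\bullet(z-x)=q$. Put
$$\vartheta=p_1q_1/z_1^2,\qquad s=\|p\|\|q\|/\|z\|^2 .$$
By Property 2.1(c),
$$-D_x\psi_2=L_z^{-1}q\bullet L_z^{-1}p=\vartheta c_1+\frac{q_1p_\perp+p_1q_\perp}{z_1(z_1+z_2)}+O(s).$$
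The middle term is $O(\sqrt{\vartheta s})$, because $q_1\|p_\perp\|/z_1\le\sqrt{\vartheta q_1p_2}$, and symmetrically in $p$ and $q$. Since $\langle c_1,\bar x\rangle\ge c$, we obtain
$$-\langle D_x\psi_2,\bar x\rangle\ge c\vartheta-Cs,\qquad \|D_x\psi_2\|\le C(\vartheta+s).$$
Finally, $z-x=\phi+y$ gives $\|q\|\le C(\|y\|^2+\|\phi\|^2)$. This proves (a).

For (b), let $v$ be the sum of the spectral vectors of $\phi$ that belong to positive spectral values. Then $\|v\|\le1$ and $\phi\bullet v=p$, so
$$\|\phi\bullet L_z^{-1}p\|\ge\langle L_z^{-1}p,p\rangle\ge\|p\|^2/(\sqrt2\|z\|).$$
Now apply Property 2.1(c). ∎

**Proposition 3.2.** *Assume (A), and let $\psi=\psi_2$ and $\psi_0(t)=t_+^2/2$.*

(a) *Every bounded gradient sequence with $f_n\to0$ is relatively compact in norm, and its accumulation points solve (1). In particular, it converges in norm if the solution is unique.*

(b) *If $F$ is the identity and (1) is strictly feasible, then every gradient sequence is bounded and satisfies $f_n\to0$.*

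*Proof.* (a) All weak accumulation points are solutions. If none has an interior component, Lemma 2.1(b) gives relative compactness. By symmetry, it remains to treat a weak accumulation point $\bar\zeta$ with $\bar x\in\operatorname{int}\mathbb K$. We show that the whole sequence then converges.

*Case 1:* $\liminf\|(x_n,y_n)\|=0$. By (5), a subsequence converges in norm to a point $\tilde\zeta$ with $F(\tilde\zeta)=G(\tilde\zeta)=0$. Property 2.1(b) gives $\langle\nabla f(\zeta),\zeta-\tilde\zeta\rangle=2g_+^2+2\psi_2\ge0$. Hence $\zeta_n\to\tilde\zeta$ by Lemma 2.2(a).

*Case 2:* $\liminf\|(x_n,y_n)\|>0$. Lemma 2.1(c) gives $\|y_n\|^2\le Cf_n$. Comparing $\phi(x_n,y_n)$ with $\phi((x_n)_+,0)=0$ and using Property 2.2 gives $\|\phi(x_n,y_n)\|^2\le Cf_n$. Put $V_n=-D_x\psi_2(x_n,y_n)$. Convexity of $g$, Property 2.1(b) and Lemma 3.2(a) show that, for large $n$,
$$\Delta_n\ge2f_n+\langle V_n,\bar x\rangle\ge2f_n+c\|V_n\|-Cf_n^{3/2}\ge f_n+c\|V_n\| .$$
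For $N\ge n$ we have $\|Bd_N\|=\|y_N\|\le C\sqrt{f_n}$. Also $\|D_y\psi_2\|\le C\|\phi_+\|$, since $\phi$ is Lipschitz continuous. Therefore
$$|\langle\nabla f_n,d_N\rangle|\le C(g_n)_+(\|y_n\|+\|y_N\|)+C\|V_n\|+C\sqrt{f_n}\,\|y_N\|\le C\Delta_n .$$
Lemma 2.2(b) applies along a subsequence converging weakly to $\bar\zeta$.

(b) Boundedness follows from Property 2.1(e), and (4) gives $\liminf\|\nabla f_n\|=0$. Following [15, Proposition 3.4(c)], we test $\nabla f=g_+y+D_x\psi_2+B^*v$ against $v=g_+x+D_y\psi_2$. If $(x,y)\ne(0,0)$, monotonicity of $B$, Property 2.1(b) and Lemma 3.2(b) give
$$\langle\nabla f,v\rangle\ge g_+^3+2g_+\psi_2+\psi_2^2/\|z\|^2 .$$
If $(x,y)=(0,0)$, then $f=0$. Since $v$ and $z$ are bounded along the sequence, $\liminf f_n=0$. As $f_n$ is nonincreasing, $f_n\to0$. ∎

**Remark 3.1.** Proposition 3.1 does not extend to Lipschitz data. Hundal [11] gives a closed linear hyperplane $V$ and a closed convex cone $Z$ in $\ell^2$ whose alternating projections, started at a unit vector of $V$, converge to $0$ weakly but not in norm. For $\zeta\in V$, put $F(\zeta)=(1,\zeta,0)$ and $G(\zeta)=(0,0,\zeta-P_Z\zeta)$, with $e=(1,0,0)$. These maps are jointly monotone. With $\psi=\psi_1$, we have $f=\frac14\operatorname{dist}(\cdot,Z)^2$ on the unit ball, and the gradient step with $\gamma=2$ is $P_VP_Z$.

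## 4. LOSS OF COMPACTNESS FOR THE FB FUNCTION

In this section $\psi=\psi_{\rm FB}$, and $\psi_0$ is admissible or identically zero. We define the problem, describe $f$ near the boundary of $\mathbb K$ in two lemmas, and then follow the iterates.

Fix $k_0\ge0$ with $\psi_0'(s)\le k_0s$ on $[0,1]$, and put $\kappa=1+2k_0$. Let $T$ be a large parameter. *All constants below depend only on $\psi_0$.*

Take $\mathcal H=\ell^2\times\ell^2$ and $e=(h,0)$, where $h$ is the unit vector with entries $h_i=\sqrt6/(\pi i)$, $i\ge1$. Define
$$\Lambda=\operatorname{diag}(s_i),\quad s_i=2^{-i}T^{-1/4},\qquad S=I-(1-\kappa^{-1/2})\langle h,\cdot\rangle h,\qquad W=S\Lambda,$$
$$M(\omega,\xi)=(W\xi,-W^*\omega),\qquad F(x)=x,\qquad G(x)=M(x-e). \tag{8}$$
The operator $M$ is compact, skew-adjoint and injective, and $\|M\|\le1$. The vector $b=W^*h=\kappa^{-1/2}\Lambda h$ has positive entries, and
$$M^*e=(0,b),\qquad W^*W=\Lambda^2-2k_0\langle b,\cdot\rangle b. \tag{9}$$

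Write $x=e+(\omega,\xi)=x'+\lambda e$ and $y=G(x)=y'+\mu e$. Skew-adjointness gives
$$\langle x,y\rangle=\mu=\langle b,\xi\rangle,\qquad\langle x',y'\rangle=(1-\lambda)\mu. \tag{10}$$
We have $\lambda-1=\kappa^{1/2}\langle h,S\omega\rangle$ and $\|\Lambda S\omega\|\le\|y\|$. Splitting this inner product after the $j$th coordinate gives
$$|\lambda-1|\le C\big(2^jT^{1/4}\|y\|+j^{-1/2}\|x-e\|\big)\qquad(j\ge1). \tag{11}$$

We shall use the scalar variables
$$a=\tau^2-\lambda^2,\qquad\delta=\lambda^2-\|x'\|^2,\qquad Y=\|y\|^2,\qquad\varepsilon=(a^2+Y)^{1/2}.$$
In power series, $a$ and $\mu$ have weight one, $Y$ has weight two, and $\lambda$ has weight zero. Subscripts on $\Phi$, $Q$ and $\Xi$ denote partial derivatives.

**Lemma 4.1.** *Suppose that $a>0$ and that $\varepsilon$ and $|\lambda-1|$ are sufficiently small.*

(a) *We have $a\delta=Q$ and $\psi_{\rm FB}(x,y)=\Phi$, where $Q$ and $\Phi$ are fixed analytic functions of $(a,\mu,Y,\lambda)$ near $(0,0,0,1)$:*
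$$Q=(\lambda^2+a)Y+2\lambda(\lambda-1)\mu^2-\mu^2(Y-\mu^2)-a^2,$$
$$\Phi=\frac{a^2}{4\lambda^2}-\frac{(2\lambda-1)a\mu}{2\lambda^2}+\frac Y2+(\text{terms of weight at least }3).$$

(b) *We have $f(x)\asymp\varepsilon^2$ and $R:=\delta-Q_a\asymp\varepsilon^2/a$.*

(c) *Put $m=\Phi_a/R$, $\nu=2ma$ and $\Xi=\Phi+mQ$, with $m$ held fixed in the partial derivatives of $\Xi$. Then $|m|\le C$ and*
$$\nabla f(x)=\nu(x'-\lambda e)+\Xi_\lambda e+2\Xi_YM^*y+(\Xi_\mu+\psi_0'(\mu))M^*e, \tag{12}$$
*where*
$$\Xi_\lambda=O(\varepsilon^2),\qquad\Xi_Y=\tfrac12+O(\varepsilon+|m|),\qquad\Xi_\mu=-\frac{2\lambda-1}{2\lambda^2}\,a+O(\varepsilon^2+|m\mu|).$$

*Proof.* (a) By (3) and (10),
$$(\tau^2-\lambda^2)(\tau^2-\|x'\|^2)=\tau^2Y-\mu^2\|y'\|^2+2\lambda(\lambda-1)\mu^2 .$$
The left side is $a(a+\delta)$, so $a\delta=Q$.

Put $\rho=\tau-\lambda=a/(\tau+\lambda)$, where $\tau=\sqrt{\lambda^2+a}$. Then $\phi=(\rho-\mu)e-(\rho/\tau)x'-(1-\mu/\tau)y'$, and hence
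$$\|\phi\|^2=(\rho-\mu)^2+\frac{\rho^2(\lambda^2-\delta)}{\tau^2}+\Big(1-\frac\mu\tau\Big)^2(Y-\mu^2)+\frac{2\rho}\tau\Big(1-\frac\mu\tau\Big)(1-\lambda)\mu .$$
We define $2\Phi$ by substituting $\rho^2\delta=\rho Q/(\tau+\lambda)$ in this formula. The expansion follows from $\rho=a/(2\lambda)+O(a^2)$.

(b) At $\lambda=1$, the part of $\Phi$ of weight two is
$$\tfrac14(a-\mu)^2+\tfrac14\mu^2+\tfrac12\|y'\|^2. \tag{13}$$
This is a coercive quadratic form in $(a,y)$. Also $0\le\psi_0(\mu)\le C\mu^2$, so $f\asymp\varepsilon^2$. Moreover,
$$aR=a^2+\lambda^2Y+2\lambda(\lambda-1)\mu^2-\mu^2(Y-\mu^2)\asymp\varepsilon^2 .$$

(c) Since $R>0$, the implicit function theorem shows that $a$ is locally smooth in $x$, with
$$R\,da=Q_\mu\,d\mu+Q_Y\,dY+Q_\lambda\,d\lambda-a\,d\delta .$$
The chain rule and $\nabla\delta=2(\lambda e-x')$ give (12). The estimates follow from (a), (b) and $a\le\varepsilon$. ∎

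The term $(a-\mu)^2$ in (13) creates the valley mentioned in the introduction. To study it, for $t\ge T$ let $U_t$ be the set of all $x$ satisfying
$$\|x-e\|\le3,\qquad a\ge\tfrac12t^{-0.51},\qquad\varepsilon\le2t^{-0.49},\qquad\|\nabla f(x)\|\le2t^{-0.7}.$$
Below, $o(1)$ denotes a quantity bounded in absolute value by a function of $t$ alone that tends to zero as $t\to\infty$. Inequalities in $\ell^2$ are coordinatewise.

**Lemma 4.2.** *If $T$ is large enough, the following hold for all $t\ge T$ and $x\in U_t$. Put $r=\|x-e\|^2$ and $\chi(r)=(1+\sqrt{2r-1})/2$.*

(a) *We have $\lambda=1+o(1)$, $r=1+o(1)$, $|\nu|\le C(\|\nabla f\|+f)$ and $a=(2\lambda-1)\mu+O(t^{-0.66})$.*

(b) *We have $\langle\nabla f,x-e\rangle\ge\nu\chi(r)+cf$.*

(c) *If $\xi\ge0$, the second component of $\nabla f(x)$ is at most $(\nu+2\Lambda^2)\xi$.*

(d) *The function $f$ is $C^2$ near $x$, and $\nabla^2f(x)\succeq-C(\|\nabla f\|+f)I$.*

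*Proof.* (a) Since $T^{1/4}\|y\|\le2t^{-0.24}$, minimizing (11) over $j$ gives $\lambda=1+o(1)$. Thus Lemma 4.1 applies. Both $\delta=Q/a$ and $R$ are $O(\varepsilon^2/a)=O(t^{-0.47})$. Consequently
$$r=(\lambda-1)^2+\lambda^2-\delta=1+o(1),\qquad\lambda=\chi(r+\delta). \tag{14}$$
By (12),
$$\langle\nabla f,x-e\rangle=\nu(\lambda-\delta)+(\lambda-1)\Xi_\lambda+2Y\Xi_Y+\mu\big(\Xi_\mu+\psi_0'(\mu)\big). \tag{15}$$
All terms on the right except the first are $O(\varepsilon^2)$. This proves the bound on $\nu$. It follows that $m=\nu/(2a)=O(t^{-0.19})$ and $\Phi_a=mR=O(t^{-0.66})$. The last claim follows from
$$2\lambda^2\Phi_a=a-(2\lambda-1)\mu+O(\varepsilon^2).$$
In particular, since $\varepsilon^2=o(a)$,
$$\mu=(1+o(1))a>0,\qquad\Xi_Y=\tfrac12+o(1),\qquad\Xi_\mu=-\big(\tfrac12+o(1)\big)\mu. \tag{16}$$

(b) We have $\nu\delta=2mQ=o(\varepsilon^2)$. By (14), the first term in (15) is therefore $\nu\chi(r)+o(\varepsilon^2)$. By (16), the remaining terms add up to at least $Y-\mu^2/2+o(\varepsilon^2)\ge c\varepsilon^2$.

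(c) By (9) and (12), the second component is
$$\nu\xi+2\Xi_Y\Lambda^2\xi+\big(\Xi_\mu+\psi_0'(\mu)-4k_0\Xi_Y\mu\big)b .$$
By (16), $\frac14\le\Xi_Y\le1$ and $\Xi_\mu<0$. Since $\psi_0'(\mu)\le k_0\mu$, the coefficient of $b$ is negative.

(d) The $C^2$ property follows from $R>0$ and $\mu>0$. The term $\psi_0(\mu)$ is convex in $x$, so it suffices to treat $\Phi$.

Regard $\Phi$ and $Q$ as smooth functions of $w=(a,y)$ and $\lambda$. For every $\lambda$, both vanish at $w=0$ together with their first derivatives. Fix a unit vector $d$, and let dots denote derivatives along $s\mapsto x+sd$ at $s=0$. Write $\Phi''$ and $Q''$ for the Hessian quadratic forms evaluated on $(\dot w,\dot\lambda)$, and put $J=\|\dot w\|+\varepsilon$. Coercivity of (13) and Young's inequality give
$$\Phi''\ge c\|\dot w\|^2-C\varepsilon^2,\qquad|Q''|\le CJ^2 .$$

Differentiating $a\delta=Q$ once gives
$$|\dot\delta|\le C(\varepsilon+|\delta|)J/a\le C(\varepsilon/a)^2J\le Ct^{0.04}J .$$
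Since $y$ and $\lambda$ are affine in $x$, differentiating twice gives $R\ddot a=Q''-2\dot a\dot\delta-a\ddot\delta$. Using $|\ddot\delta|\le2$, we conclude that the second derivative of $\Phi$ along the line is
$$\Phi''+m(Q''-2\dot a\dot\delta)-\tfrac12\nu\ddot\delta\ \ge\ c\|\dot w\|^2-C\varepsilon^2-Ct^{-0.15}J^2-|\nu| .$$
For large $T$, this is at least $-C\varepsilon^2-|\nu|$. Part (a) completes the proof. ∎

We can now prove the main result.

**Proposition 4.1.** *Let $\psi=\psi_{\rm FB}$, and let $\psi_0$ be admissible or identically zero. There are $T$, $\bar\gamma>0$ and $x_0\in\mathbb K$ such that problem (8) has the following properties.*

(a) *It satisfies (A), is strictly feasible, and has the unique solution $e$. If $\psi_0$ is admissible, $f$ has bounded level sets.*

(b) *For any steps $\gamma_n\in(0,\bar\gamma]$ with $\sum\gamma_n=\infty$, the iterates $x_{n+1}=x_n-\gamma_n\nabla f(x_n)$ form a gradient sequence, and*
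$$f(x_n)\to0,\qquad x_n\rightharpoonup e,\qquad\|x_n-e\|\to1 .$$
*In particular, they have no norm accumulation point. For a constant step, $f(x_n)=O(n^{-1}\log\log n)$.*

*Proof.* (a) Assumption (A) is clear. Since $M$ has dense range, $Mp\in\operatorname{int}\mathbb K$ for some $p$. Then $e+sp$ is strictly feasible for small $s>0$. At a solution, (10) gives $\mu=0$. Hence $y=0$, and $x=e$ by injectivity. The last claim is Property 2.1(e).

(b) By Property 2.2, there is $\bar\gamma\le1$, independent of $T$, such that $\nabla f$ is $\bar\gamma^{-1}$-Lipschitz on the ball $\|x-e\|\le3$. On this ball, $a$ and $y$ are also Lipschitz in $x$, uniformly in $T$. Put
$$t_n=T+\sum_{k<n}\gamma_k,\qquad\Gamma_n=\|\nabla f_n\|+2(C_1+1)f_n,$$
where $C_1$ is three times the constant in Lemma 4.2(d). We prove by induction that, for $T$ large,
$$\|x_n-e\|\le2,\quad\xi_n\ge0,\quad a_n\ge t_n^{-0.51},\quad\varepsilon_n\le t_n^{-0.49},\quad\Gamma_n\le t_n^{-0.7}. \tag{17}$$

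For $t\ge T$, let $i(t)$ be the least $i$ with $s_i\le t^{-1/2}$. Then
$$2\le i(T)\le i(t)\le C\log t,\qquad b_{i(t)}\ge c\,t^{-1/2}/\log t. \tag{18}$$

*Step 1: the starting point.* Let $\xi^*\ge0$ be the unit vector whose entries are proportional to $1/i$ for $i\ge i(T)$ and zero otherwise. Consider $x=e+(0,\theta\xi^*)\in\mathbb K$ for $\frac12\le\theta\le1$. Here $\lambda=1$, $\delta=1-\theta^2$, $Y\le1/T$ and $\mu\ge cT^{-1/2}/\log^2T$. Also $a\ge0$ by Property 2.1(a). The first identity in the proof of Lemma 4.1 reads
$$a(a+\delta)=(1+a)Y-\mu^2(Y-\mu^2).$$
At $\theta=\frac12$ it gives $a\le2Y<\mu$. At $\theta=1$ it gives $a\ge\mu$. By continuity we can choose $\theta$ with $a=\mu$, and we call the resulting point $x_0$.

At $x_0$ we have $\varepsilon^2\le2/T$ and $\Phi_a=O(\varepsilon^2)$. Thus $m=O(a)$, and (12) gives
$$f_0\le C/T,\qquad\|\nabla f_0\|\le C(\varepsilon^2+\|M\|\varepsilon)\le CT^{-3/4}.$$
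So (17) holds for $n=0$. Moreover, $\xi_{0,i}\ge1/(2i)$ for $i\ge i(T)$.

*Step 2: the gradient stays small.* Assume (17) for all $k\le n$. Since $\|x_{k+1}-x_k\|\le t_k^{-0.7}$, the Lipschitz bounds place the segment $[x_k,x_{k+1}]$ in $U_{t_k}$. On this segment, $\|\nabla f\|\le2\|\nabla f_k\|$ and $f\le f_k$. Also, (4) holds with $\sigma=\frac12$.

We have $\nabla f_{n+1}=(I-\gamma_nH)\nabla f_n$, where $H$ is the average of $\nabla^2f$ over $[x_n,x_{n+1}]$. Lemma 4.2(d) and $\gamma_nH\preceq I$ give
$$\|\nabla f_{n+1}\|\le\|\nabla f_n\|+C_1\gamma_n(\|\nabla f_n\|^2+f_n^2).$$
Combining this with (4), we obtain
$$\Gamma_{n+1}\le\Gamma_n-\gamma_n\|\nabla f_n\|^2+C_1\gamma_nf_n^2\le\Gamma_n-\tfrac12\gamma_n\Gamma_n^2+C\gamma_nf_n^2 .$$
The map $s\mapsto s-\frac12\gamma_ns^2$ is increasing on $[0,1]$, and $f_n\le Ct_n^{-0.98}$. Therefore
$$\Gamma_{n+1}\le t_n^{-0.7}-\tfrac12\gamma_nt_n^{-1.4}+C\gamma_nt_n^{-1.96}\le t_n^{-0.7}-\gamma_nt_n^{-1.7}\le t_{n+1}^{-0.7}.$$

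*Step 3: the slow coordinates survive.* For $k\le n$, Lemma 4.2(c) gives
$$\xi_{k+1,i}\ge(1-\gamma_k\nu_k-2\gamma_ks_i^2)\,\xi_{k,i}.$$
The factor is close to one. Hence $\xi_{n+1}\ge0$, and for $i\ge i(T)$,
$$\log\xi_{k+1,i}-\log\xi_{k,i}\ge-\gamma_k\nu_k-C\gamma_k(\nu_k^2+s_i^2). \tag{19}$$

Let $E$ be a primitive of $1/(2\chi)$ near $1$. It is concave. Since
$$r_{k+1}-r_k=-2\gamma_k\langle\nabla f_k,x_k-e\rangle+\gamma_k^2\|\nabla f_k\|^2,$$
Lemma 4.2(b) yields
$$-\gamma_k\nu_k\ge E(r_{k+1})-E(r_k)+c\gamma_kf_k-\gamma_k\|\nabla f_k\|^2. \tag{20}$$

Put $\Sigma=\sum_{k\le n}\gamma_kf_k$ and $t=t_{n+1}$. By (4) and Lemma 4.2(a),
$$\sum_{k\le n}\gamma_k\|\nabla f_k\|^2\le2f_0,\qquad\sum_{k\le n}\gamma_k\nu_k^2\le Cf_0(1+\Sigma).$$
Insert (20) into (19) and sum over $k\le n$, with $i=i(t)$. Since $ts_i^2\le1$ and $f_0\le C/T$, we get
$$\xi_{n+1,i(t)}\ge\frac{c\exp(c\Sigma)}{\log t}. \tag{21}$$

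*Step 4: closing the induction.* As $x_{n+1}\in U_{t_n}$, Lemma 4.2(a) gives $\|x_{n+1}-e\|\le2$. Thus the left side of (21) is at most $2$, and $\Sigma\le C\log\log t$. Since $f_k$ is nonincreasing,
$$tf_{n+1}\le Tf_0+\Sigma\le C\log\log t. \tag{22}$$
Lemma 4.1(b) now gives $\varepsilon_{n+1}\le t^{-0.49}$.

By (18), (21) and $\xi_{n+1}\ge0$,
$$\mu_{n+1}=\langle b,\xi_{n+1}\rangle\ge c\,t^{-1/2}/\log^2t .$$
Lemma 4.2(a) then gives $a_{n+1}\ge\frac12\mu_{n+1}-Ct^{-0.66}\ge t^{-0.51}$. This proves (17) for $n+1$. None of the lower bounds imposed on $T$ depends on $n$ or on the steps.

Finally, $t_n\to\infty$. Hence (22) gives $f_n\to0$ with the stated rate, and Lemma 4.2(a) gives $\|x_n-e\|\to1$. The sequence is bounded, $M(x_n-e)\to0$, and $M$ is injective. Therefore $x_n\rightharpoonup e$. ∎

For $\psi_0(t)=t_+^2/2$, Propositions 3.1 and 3.2 apply to the same problem (8). Thus, if $\psi_{\rm FB}$ is replaced by $\psi_1$ or $\psi_2$, every gradient sequence converges to $e$ in norm, from every starting point.

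## 5. CONCLUSIONS

For monotone affine SOCPs in Hilbert space, bounded level sets do not determine whether the gradient method has a norm accumulation point. With a quadratic gap penalty, $\psi_1$ and $\psi_2$ guarantee one on every strictly feasible monotone linear problem, and $\psi_{\rm FB}$ does not. This gives a reason to prefer the positive part of the FB function that has no counterpart in finite dimensions, where bounded sequences always accumulate.

We have not determined whether Proposition 3.2 holds for every admissible $\psi_0$, or whether its sequences always converge when the solution is not unique. The same question for the second class of merit functions in [15], which uses $\frac12\|(F\bullet G)_+\|^2$ in place of the gap penalty, is also left open.
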